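\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\supp}{\operatorname{Supp}}
\newcommand{\conv}{\mathop{\mbox{\Large$\ast$}}}

\begin{document}

\title{Fast Uniform Approximations for General Linear Sketches\\ with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
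\maketitle

\begin{abstract}
A linear sketch is correct on each fixed input with good probability. In dimension $d$, roughly $d$ independent copies contain a correct majority for \emph{every} input, but evaluating them takes quadratic time. Cherapanamjeri and Nelson showed that Randomized Hadamard Transforms bring this down to near-linear time when the sketch is Gaussian and its output is passed through a Lipschitz function. We show that neither restriction is needed. Given any sketch with independent symmetric columns in an abelian group of order at most $2^s$, we construct a random linear circuit of size $d\cdot\mathrm{poly}(s,\log d,1/\eps)$. For any fixed bounded decoder, its outputs reproduce the expectation under the true sketch to within $\eps$, on all inputs simultaneously. The circuit is assembled from randomly wired butterflies. Its analysis sorts coordinates by entropy instead of magnitude.

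We give three applications, each with near-linear evaluation time: uniform random features for product kernels such as $e^{-\norm{x-y}_1}$; a $(1+\eps)$-embedding of $\ell_p^d$ into $\ell_1$ for $1<p<2$; and adaptive distance estimation for every sign- and permutation-invariant distance with a linear sketch of polylogarithmic size. The last result allows arbitrary dependence between the columns of the sketch.
\end{abstract}

\section{Introduction}

Many randomized algorithms see their input $x$ only through a sum $\sum_{i=1}^d x_ig_i$ of independent random columns. The $g_i$ may be Gaussian, stable, sparse, vector-valued or reduced modulo a prime. A decoder $T$ is applied to the sum, and its expectation carries the desired information about $x$. If $x$ can depend on the randomness of the algorithm, one needs a fixed collection of samples whose empirical average is accurate for all $x$. About $d$ independent samples suffice. However, they form an unstructured square matrix, so the time to process a vector grows from about $d$ to about $d^2$.

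Cherapanamjeri and Nelson \cite{CN22} avoided this slowdown for Gaussian $g_i$ and Lipschitz $T$. They proved that polylogarithmically many Randomized Hadamard Transforms (RHTs) with Gaussian diagonals can replace the unstructured matrix. They also explained why the construction is tied to the Gaussian law: with another diagonal, sparse inputs reproduce the law of the diagonal, while spread inputs still produce a Gaussian. Fast constructions are also known for a few algebraic distributions, such as uniform bits \cite{DI14}. These examples suggest that speed depends on special structure in the distribution. Our main result is that independence and symmetry are enough.

We work in a finite abelian group $G$, which covers sketches with any number of rows of bounded precision. A law on $G$ is \emph{symmetric} if it is invariant under $g\mapsto -g$. A \emph{circuit} takes $x\in\Z^d$ as input. Each gate either computes $x_ig$ for a hard-wired $g\in G$, or adds or subtracts two earlier values. Its $N$ outputs are therefore $Ax$ for a matrix $A\in G^{N\times d}$.

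\begin{theorem}\label{thm:main}
Let $d,s\ge2$ and $\eps,\delta\in(0,1/2)$, and put $\lambda=\eps^{-1}(s+\log(d/\delta))$. Let $g_1,\dots,g_d$ be independent symmetric random elements of an abelian group $G$ with $|G|\le2^s$. For every $N\ge C\eps^{-2}(sd+\log(1/\delta))$, there is a random matrix $A\in G^{N\times d}$, computed by a circuit with
\[
d\lambda^{C}+CN\log(d/\eps)
\]
gates, such that for every $T:G\to[0,1]$, with probability at least $1-\delta$,
\[
\forall x\in\Z^d:\qquad \left|\frac1N\sum_{j=1}^N T\big((Ax)_j\big)-\E\, T\Big(\sum_{i=1}^d x_ig_i\Big)\right|\le\eps .
\]
Here $C$ is an absolute constant.
\end{theorem}

The theorem assumes no regularity of $T$, and the $g_i$ need not be identically distributed. The law of $A$ does not depend on $T$, so a union bound handles $2^{\mathrm{poly}(s)}$ decoders together. Independence cannot be dropped: Theorem~\ref{thm:lb} gives a one-bit sketch with dependent columns that needs $\Omega(d^2/\log d)$ gates.

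The generality has two costs. First, the overhead is polynomial in $s$ and $1/\eps$, with exponents that we have not optimized. The theorem is thus aimed at short sketches, and it does not improve on \cite{CN22} in the Gaussian Lipschitz case. Second, drawing the circuit from tables of the laws takes $\mathrm{poly}(d,N,|G|,\lambda)$ arithmetic operations. This is done once, without looking at any input. For the smallest permitted $N$, it is polynomial in $d$ when $s=O(\log d)$ and quasi-polynomial when $s$ is polylogarithmic.

Two other lines of work are close to ours. Pseudorandom generators for small space \cite{INW94} and for Fourier shapes \cite{GKM15} fool tests of this kind and are explicit. Their sample spaces are far larger than $d$, however. Sparsifiers for codes and Cayley graphs \cite{KPS24,BKLM25,BKMT26} give sample spaces of near-linear size that preserve all characters, but they do not provide fast multiplication. We use ideas from both, as indicated in Section~\ref{sec:overview}.

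\subsection{Kernel Approximation and Norm Embeddings}

Discretizing Theorem~\ref{thm:main} gives a version over the reals with no moment assumption.

\begin{theorem}\label{thm:real}
Let $g=(g_1,\dots,g_d)$ have independent symmetric real entries, and let $B\ge2$ satisfy $\P(|g_i|>B)\le\eps/(4d)$ for all $i$. There is a random $A\in\R^{N\times d}$ with $N=O(\eps^{-2}(d\log(dB/\eps)+\log(1/\delta)))$ that can be applied in $d(\eps^{-1}\log(dB/\delta))^{C}$ operations and has the following property. For every $B$-Lipschitz $f:\R\to[0,1]$, with probability at least $1-\delta$,
\[
\forall z\in[-B,B]^d:\qquad\left|\frac1N\sum_{j=1}^Nf\big((Az)_j\big)-\E f(\langle g,z\rangle)\right|\le\eps .
\]
\end{theorem}

The random features of Rahimi and Recht \cite{RR07} approximate a shift-invariant kernel by sampling its spectral measure. Their three basic examples, the Gaussian, Laplacian and Cauchy kernels, are all products over coordinates. The fast constructions of \cite{LSS13,YSC16,CN22} rely on rotation invariance, which only the first example has. Theorem~\ref{thm:real} with $f=(1+\cos)/2$ covers all three.

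\begin{corollary}\label{cor:kernel}
In the setting of Theorem~\ref{thm:real}, let $\mc K(x,y)=\prod_i\E\cos(g_i(x_i-y_i))$ and $h(x)=N^{-1/2}(\cos Ax,\sin Ax)$. With probability at least $1-\delta$, we have $|\langle h(x),h(y)\rangle-\mc K(x,y)|\le2\eps$ whenever $\norm{x-y}_\infty\le B$.
\end{corollary}

For $\mc K(x,y)=e^{-\norm{x-y}_1}$ the $g_i$ are Cauchy, and any $B\ge4d/\eps$ is allowed.

Next, Johnson and Schechtman \cite{JS82} proved that $\ell_p^d$ embeds almost isometrically into $\ell_1^{O(d)}$ for $1<p<2$, using an unstructured random matrix. At the price of logarithmic factors in the dimension, such an embedding can be evaluated in near-linear time.

\begin{theorem}\label{thm:js}
Fix $1<p<2$. There is a random matrix $A$ with $d$ columns, whose number of rows and multiplication time are at most $d(\eps^{-1}\log(d/\delta))^{C_p}$, such that with probability at least $1-\delta$,
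\[
\forall z\in\R^d:\qquad(1-\eps)\norm z_p\le\norm{Az}_1\le(1+\eps)\norm z_p .
\]
\end{theorem}

\subsection{Distance Estimation}

In distance estimation we store points $x^1,\dots,x^n$, and on a query $q$ we must estimate $f(q-x^i)$ for every $i$. Queries are \emph{adaptive}: they may depend on the entire contents of the data structure, though not on coins it has yet to toss. Cherapanamjeri and Nelson \cite{CN20} gave a generic solution that stores about $d$ copies of a sketch and consults a few at random. Its preprocessing takes about $nd^2$ operations, and they asked whether near-linear preprocessing is possible. The Euclidean case was settled in \cite{CN22}. The generic method of \cite{CSW23} uses fewer copies, but it limits the number of queries and hides the copies from the adversary. The oracle for symmetric norms in \cite{DSWZ22} is built from short sketches, whose kernel is available to an adversary who sees them.

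We remove the quadratic cost per point from the generic solution itself. A \emph{sketch of size $s$} on $\Z^D$ is a random triple $(G,S,\Dec)$, where $|G|\le2^s$, $S\in G^D$, and $\Dec$ maps $G$ into a fixed set of at most $2^s$ reals. Its estimate on $x$ is $\Dec(\sum_ix_iS_i)$. Let $X=\{-2^s,\dots,2^s\}^d$, and fix $f:X\to\R_{\ge0}$ and $c\ge1$. An estimate of $f(x)$ is \emph{good} if it lies in $[f(x),cf(x)]$.

\begin{theorem}\label{thm:de}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] A sketch of size $s$ on $\Z^d$, with fixed $G$ and $\Dec$ and independent symmetric columns, gives a good estimate with probability at least $0.9$ for each $x\in X$.
\item[(b)] The function $f$ is invariant under permutations and sign changes of coordinates. For $D=20d^2$, an \emph{arbitrary} sketch of size $s$ on $\Z^D$ gives a good estimate of $f(x)$ with probability at least $0.9$, for each $x\in X$ and each way of padding $x$ with zeros to length $D$.
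\end{enumerate}
Put $\lambda=s+\log(d/\delta)$. There is a data structure for points in $\{0,\dots,2^s\}^d$ with a data-independent setup that succeeds with probability at least $1-\delta$. After a successful setup:
\begin{enumerate}
\item A point is inserted using $d\lambda^C$ time and space.
\item Each adaptive query returns good estimates of all $n$ distances with probability at least $1-\delta$. It uses time $d\lambda^C$, plus $O(n\log(n/\delta))$ group operations and decoder calls.
\end{enumerate}
The setup takes $\mathrm{poly}(d,2^s,\lambda)$ operations and, in case (b), $\lambda^C$ draws of the sketch.
\end{theorem}

Part (b) says that for an invariant distance, any polylogarithmic linear sketch yields near-linear preprocessing of the data against adaptive queries. Examples include the stable sketches of \cite{Ind06} and all symmetric norms with polylogarithmic maximum modulus of concentration \cite{BBCKY17}. The function $f$ need not be a norm.

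\paragraph{Organization:} Section~\ref{sec:overview} outlines the argument and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Theorems~\ref{thm:real} and~\ref{thm:js} are derived in Section~\ref{sec:real}, and Theorem~\ref{thm:de} in Section~\ref{sec:de}. Appendix~\ref{sec:lb} has the lower bounds. Appendix~\ref{sec:misc} states the concentration inequalities we use.

\paragraph{Notation:} The letter $C$ denotes absolute constants that may change between occurrences, and $C_p$ may depend on $p$. Logarithms and the entropy $H$ are natural unless a base is shown. We write $\one_g$ for the point mass at $g$, $\sym(g)=(\one_g+\one_{-g})/2$, $*$ for convolution, and $\TV(\alpha,\beta)=\frac12\norm{\alpha-\beta}_1$. For a law $\alpha$ and an integer $x$, the law of $xY$ with $Y\sim\alpha$ is $x\alpha$. For a character $\chi$ of $G$ and independent $Y,Y'\sim\alpha$, put
\[
\widehat\alpha(\chi)=\E\chi(Y),\qquad V_\alpha(\chi)=1-|\widehat\alpha(\chi)|^2=\tfrac12\E|\chi(Y)-\chi(Y')|^2 .
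\]
An \emph{ensemble} is a tuple $\mu=(\mu_1,\dots,\mu_d)$ of symmetric laws, and $\mu[x]=x_1\mu_1*\cdots*x_d\mu_d$. It has \emph{density} $r$ if $\mu_i(G\setminus\{0\})\le r$ for all $i$.

\section{Proof Overview}\label{sec:overview}

Without the bound on circuit size, Theorem~\ref{thm:main} is the argument behind Newman's theorem \cite{New91}. Draw $N$ independent rows, apply Hoeffding's inequality, and take a union bound over the at most $2^{sd}$ residues of $x$ modulo $|G|$.

RHTs cannot replace these rows even when the $g_i$ are random signs. Take $G=\Z_4$ and $m$ Hadamard matrices with sign diagonals. Their entries are $(-1)^{\langle k,i\rangle+b_{li}}$, where $k,i\in\mathbb F_2^{\log_2d}$ and $l\in[m]$. If $m+\log_2d<d$, some nonzero $x\in\{0,1\}^d$ satisfies $\sum_ix_ii=0$ and $\sum_ix_ib_{li}=0$ over $\mathbb F_2$ for all $l$. Every output on this $x$ equals $\sum_ix_i$ modulo $4$. A true random signed sum is uniform on two residues, and the indicator of $\{0,1\}$ detects the difference.

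\subsection{Our Approach}

We keep one principle from \cite{CN22}. Their proof sorts the coordinates of the input into blocks by magnitude. A block of $t$ coordinates costs $\exp(\widetilde O(t))$ in a union bound, but its entries are small, so concentration improves by a factor $t$ in the exponent. The remaining blocks only translate the test function. Elements of an abstract group have no magnitude, so we need a different order.

\paragraph{Sorting by entropy.} We greedily select the summands that most increase the entropy of the sum. Entropy never exceeds $s$, so after $t$ selections every remaining summand adds at most $s/t$. Its fluctuations then move the law of the selected sum by $O(\sqrt{s/t})$ in Hellinger distance. Summing such errors would be too costly. But the difference between $\sym(g)$ and $\sym(g')$ is a \emph{second} difference. With two disjoint greedy selections, one for each difference, its effect on any bounded test is $O(s/t)$. The monotonicity of entropy increments and their relation to Hellinger-type distances are familiar from random walks on groups \cite{KV83,BDKY15}.

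\paragraph{Random signs.} To simulate $\sum_i\pm y_i$, we use the Hadamard recursion $(u,v)\mapsto(u+v,u-v)$ with a fresh random permutation of $v$ at each node. This resembles the recursive pairing in \cite{INW94}, except that the sample space merely doubles when the number of coordinates doubles. The entropy order shows that all nodes at one height together cause a small error.

\paragraph{General laws.} A law may put small mass on very influential values. We approximately factor it into a part without such values and a remainder that is nonzero half as often. The factorization is in the spirit of Kolmogorov's approximation by infinitely divisible laws \cite{Kol56}, and influential values are identified as in Cayley sparsification \cite{BKLM25}. At density $r$, only $\lambda^C/r$ samples of the first part are needed, provided their signs remain random. Each sample has about $rd$ nonzero entries, so a butterfly supplies its signs with $rd\lambda^C$ gates. Every density thus costs $d\lambda^{O(1)}$ gates, and $O(\log(d/\eps))$ densities suffice.

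\section{Proof of Uniform Approximation}\label{sec:proof}

Fix $T$. Let $\mc T$ consist of $T$ and the functions $(1+\operatorname{Re}\chi)/2$ for all characters $\chi$, and define
\[
\Delta(\alpha,\beta)=\max_{T'\in\mc T,\ h\in G}\big|\E_{Y\sim\alpha}T'(h+Y)-\E_{Y\sim\beta}T'(h+Y)\big| .
\]
This is a jointly convex pseudometric bounded by $\TV$. Because of the maximum over $h$, it satisfies $\Delta(\alpha*\gamma,\beta*\gamma)\le\Delta(\alpha,\beta)$. We may therefore \emph{discard common factors} when bounding $\Delta$.

\subsection{Sorting by Entropy}

For a law $\gamma$, let $\norm g_\gamma=\norm{\sqrt\gamma-\sqrt\gamma(\cdot-g)}_2$. This quantity is even and subadditive in $g$. By data processing for the Hellinger distance, it does not increase when $\gamma$ is convolved with another law. By Plancherel's theorem, $\norm g_\gamma^2$ is a nonnegative combination of the functions $|1-\chi(g)|^2$.

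\begin{lemma}\label{lem:hell}
For all laws $\gamma,\gamma',\alpha$, all $g,g'\in G$, and independent $Y,Y'\sim\alpha$:
\begin{enumerate}
\item[(a)] $\TV\big(\gamma*\gamma'*\sym(g),\ \gamma*\gamma'*\sym(g')\big)\le\norm{g+g'}_\gamma\norm{g-g'}_{\gamma'}$;
\item[(b)] $\E\norm{Y-Y'}_\gamma^2\le2\big(H(\gamma*\alpha)-H(\gamma)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the identity
\[
\sym(g)-\sym(g')=\tfrac12\,\one_{-g}*(\one_{g+g'}-\one_0)*(\one_{g-g'}-\one_0).
\]
The $\ell_1$ norm is submultiplicative under convolution, and $\norm{\gamma*(\one_u-\one_0)}_1\le2\norm u_\gamma$ by Cauchy--Schwarz. For (b), relative entropy dominates squared Hellinger distance, so
\[
H(\gamma*\alpha)-H(\gamma)=\E\,\mathrm{KL}\big(\gamma(\cdot-Y)\,\big\|\,\gamma*\alpha\big)\ge\E\big\lVert\sqrt\gamma(\cdot-Y)-\sqrt{\gamma*\alpha}\big\rVert_2^2 .
\]
The right side is at least the variance of the random vector $\sqrt\gamma(\cdot-Y)$, which is $\frac12\E\norm{Y-Y'}_\gamma^2$.
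\end{proof}

Let $\Pi=(\alpha_1,\dots,\alpha_{2t})$ be a list of laws. Let $\gamma$ and $\gamma'$ be the convolutions of its odd and even members, and set
\[
\gamma_\Pi=\gamma*\gamma',\qquad\norm g_\Pi^2=\norm g_\gamma^2+\norm g_{\gamma'}^2=\sum_\chi w_\Pi(\chi)|1-\chi(g)|^2,\qquad w_\Pi\ge0 .
\]
Lemma~\ref{lem:hell}(a) gives
\begin{equation}\label{eq:swap}
\TV\big(\gamma_\Pi*\sym(g),\ \gamma_\Pi*\sym(g')\big)\le\max_\pm\norm{g\pm g'}_\Pi^2 .\tag{SWAP}
\end{equation}
Call a law $\alpha$ \emph{light for $\Pi$} if $\sum_\chi w_\Pi(\chi)V_\alpha(\chi)\le2s/t$. Equivalently, $\E\norm{Y-Y'}_\Pi^2\le4s/t$ for independent $Y,Y'\sim\alpha$.

\begin{lemma}\label{lem:order}
Any $n$ laws can be ordered as $\alpha_1,\dots,\alpha_n$ so that $\alpha_v$ is light for $(\alpha_1,\dots,\alpha_{2t})$ whenever $v>2t\ge2$.
\end{lemma}
\begin{proof}
Fill the positions in order. At each position, let $\gamma$ be the convolution of the laws in earlier positions of the same parity, and choose a remaining $\alpha$ that maximizes $H(\gamma*\alpha)-H(\gamma)$. This increment is the mutual information $I(Y;Y+W)$ for independent $Y\sim\alpha$ and $W\sim\gamma$. It can only decrease as $\gamma$ acquires more factors. Hence the increment of $\alpha_v$ over the first $t$ odd members is at most each of their $t$ increments. Those sum to at most $\log|G|\le s$, so it is at most $s/t$. The same holds for the even members. Now apply Lemma~\ref{lem:hell}(b).
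\end{proof}

We divide such an order into at most $\log_2(2n)$ \emph{blocks}. For $t=1,2,4,\dots$, the positions in $(2t,4t]$ form a block, whose \emph{prefix} is the first $2t$ positions. The first two positions form the initial block. Its prefix is empty, and for it we set $t=1$ and $\gamma_\Pi=\one_0$.

\subsection{Random Signs}

Let $n$ be a power of two and let $K\ge2$. Take a complete binary tree with leaves $1,\dots,n$. On input $y\in G^n$, a node $v$ with $n_v$ leaves below it holds a list $z^v$ of length $Kn_v$. Leaf $i$ holds $(\xi_{ij}y_i)_{j\in[K]}$, where the $\xi_{ij}$ are independent random signs. A node $v$ whose children $v_0,v_1$ hold lists of length $M$ draws an independent uniform permutation $\pi_v$ of $[M]$ and holds
\begin{equation}\label{eq:but}
z^v=\big(z^{v_0}_j+z^{v_1}_{\pi_v(j)},\ \ z^{v_0}_j-z^{v_1}_{\pi_v(j)}\big)_{j\in[M]} .\tag{BUTTERFLY}
\end{equation}
This takes $O(Kn\log(2n))$ gates. The list $z^v$ is obtained by applying a sign matrix $R_v$ to the inputs below $v$. Let $\alpha_v$ be the average of $\sym(z^v_j)$ over $j$. Since $\sym(g)*\sym(g')=\frac12(\sym(g+g')+\sym(g-g'))$,
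\begin{equation}\label{eq:node}
\alpha_v=\frac1M\sum_{j=1}^M\sym(z_j^{v_0})*\sym(z^{v_1}_{\pi_v(j)}),\qquad\E_{\pi_v}\alpha_v=\alpha_{v_0}*\alpha_{v_1}.
\end{equation}

\begin{proposition}\label{prop:signs}
If $K\ge(\eps^{-1}(s+\log(2n/\delta)))^C$, then with probability at least $1-\delta$,
\[
\forall y\in G^n:\qquad\Delta\big(\alpha_{\mathrm{root}},\ \sym(y_1)*\cdots*\sym(y_n)\big)\le\eps .
\]
\end{proposition}

We first show that on real inputs, the large entries of a list carry little energy. Set
\[
a^2=2(1+\log n)\log K,\qquad\zeta^2=C(1+\log n)\log(2n/\delta)/K .
\]
Call a node $v$ \emph{flat} if
\[
\forall\theta\in\R^{n_v}:\qquad\frac1{Kn_v}\sum_j\big(|(R_v\theta)_j|-a\norm\theta_2\big)_+^2\le\zeta^2\norm\theta_2^2 .
\]

\begin{claim}\label{clm:flat}
With probability at least $1-\delta/2$, every node is flat.
\end{claim}
\begin{proof}
Condition on the permutations. First take $\theta\in\{0,\pm1\}^{n_v}$ with $m\ge1$ nonzero entries. Let $\Phi$ be $(Kn_v)^{-1/2}$ times the Euclidean distance from $R_v\theta$ to the centered cube of half-width $\sqrt{2m\log K}$. Each step \eqref{eq:but} is $\sqrt2$ times an orthogonal map. So $\Phi$ is a convex, $K^{-1/2}$-Lipschitz function of $\xi$. Each entry of $R_v\theta$ is a sum of $m$ independent signs, and integrating Hoeffding's bound gives $\E\Phi^2\le4m/K$. By Lemma~\ref{lem:conc}(c),
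\[
\Phi\le C\sqrt{m\log(2n/\delta)/K}
\]
except with probability $(\delta/2n)^{4m}$. Take a union bound over $v$, $m$, and the at most $(2n)^m$ vectors $\theta$.

For general $\theta$, let $\theta_1^*\ge\theta_2^*\ge\cdots$ be its sorted magnitudes, followed by a zero. Then $\theta=\sum_m(\theta_m^*-\theta_{m+1}^*)\theta^{(m)}$, where $\theta^{(m)}\in\{0,\pm1\}^{n_v}$ has $m$ nonzero entries. Moreover,
\[
\sum_m(\theta_m^*-\theta_{m+1}^*)\sqrt m\le\sum_m\frac{\theta_m^*}{\sqrt m}\le\sqrt{1+\log n}\,\norm\theta_2 .
\]
The triangle inequality finishes the proof.
\end{proof}

The next claim transfers flatness from the reals to $G$. Call $v$ \emph{accurate} if, for all $y$ and $\chi$, the coefficient $\widehat\alpha_v(\chi)$ is within $1/100$ of $\prod_i\operatorname{Re}\chi(y_i)$. Here the product is over the leaves below $v$.

\begin{claim}\label{clm:transfer}
Suppose $v$ is flat and accurate. For every $y$ and $\chi$ there are numbers $e_j\ge0$, with average at most $18\zeta^2V_{\alpha_v}(\chi)$, such that
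\[
\forall j,j':\qquad|1-\chi(z^v_j\pm z^v_{j'})|^2\le72a^2V_{\alpha_v}(\chi)+e_j+e_{j'} .
\]
\end{claim}
\begin{proof}
Write $V=V_{\alpha_v}$ and $\chi(y_i)=\pm e^{\mathrm i\theta_i}$ with $|\theta_i|\le\pi/2$. If $\norm\theta_2\ge1/2$, accuracy gives $|\widehat\alpha_v(\chi)|\le e^{-1/8}+1/100\le0.9$. Hence $V(\chi)\ge1/6$, and we can take $e_j=0$. The case $\theta=0$ is trivial.

Suppose $0<\norm\theta_2<1/2$, and let $k=\lfloor1/\norm\theta_2\rfloor$. Then $\norm{k\theta}_2\in[1/2,1]$, so the preceding case applies to $\chi^k$. This gives $1/6\le V(\chi^k)\le k^2V(\chi)$, and therefore $\norm\theta_2^2\le6V(\chi)$. We have $\chi(z^v_j)=\omega e^{\mathrm i(R_v\theta)_j}$ for a sign $\omega$ that does not depend on $j$. With $f_j=(|(R_v\theta)_j|-a\norm\theta_2)_+$, it follows that
\[
|1-\chi(z_j^v\pm z_{j'}^v)|^2\le(2a\norm\theta_2+f_j+f_{j'})^2\le72a^2V(\chi)+3f_j^2+3f_{j'}^2 .
\]
Take $e_j=3f_j^2$ and use flatness.
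\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
We may assume $\eps\le1/200$. Put $\eps_0=\eps/(2\log_2^2(2n))$. The lower bound on $K$ ensures
\begin{equation}\label{eq:K}
432\zeta^2s\le\eps_0,\qquad K\ge Ca^4s^2\eps_0^{-2}(s+\log(2n/\delta)).
\end{equation}
Let $\mc A_\ell$ be the convolution of the laws $\alpha_v$ at height $\ell$. Then $\mc A_0=\conv_i\sym(y_i)$ and $\mc A_{\log_2n}=\alpha_{\mathrm{root}}$. We show inductively that $\Delta(\mc A_\ell,\mc A_{\ell+1})\le\eps/\log_2(2n)$ for all $y$.

Condition on the randomness at heights up to $\ell$. Assume that the earlier steps succeeded and that the nodes at height $\ell$ are flat. Let $M$ be their list length. These nodes are also accurate: apply $\Delta(\mc A_\ell,\mc A_0)\le1/200$ to inputs supported below a single node, noting that symmetric laws have real Fourier coefficients.

Given $y$, order the nodes $v$ at height $\ell+1$ by applying Lemma~\ref{lem:order} to the laws $\beta_v=\alpha_{v_0}*\alpha_{v_1}$. Pass from $\mc A_\ell$ to $\mc A_{\ell+1}$ by replacing $\beta_v$ with $\alpha_v$, one block at a time, starting with the \emph{last} block. Consider a block $\mc B$ with prefix $\Pi$. After discarding later blocks and using \eqref{eq:node}, its cost is at most the maximum over $T'\in\mc T$ and $h\in G$ of $|F-\E_\pi F|$, where
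\[
F=\E\,T'(h+Y),\qquad Y\sim\gamma_\Pi*\conv_{v\in\mc B}\alpha_v .
\]
As a function of the new permutations, $F$ is specified by an ordered list of at most $4t$ nodes, the $2M/K$ inputs below each of them, and $(T',h)$. As $y$ varies, the number of functions that arise for a given $t$ is thus at most
\begin{equation}\label{eq:count}
\exp\big(C(tM/K)(s+\log(2n))\big).
\end{equation}

Fix one of these functions, for a block other than the initial one. For $v\in\mc B$, the law $\alpha_{v_1}$ is light for $\Pi$, because $V_{\alpha_{v_1}}\le V_{\beta_v}$. Sum the inequality of Claim~\ref{clm:transfer} against $w_\Pi$. Writing $z=z^{v_1}$, we obtain numbers $E_j\ge0$ with
\[
\norm{z_j\pm z_{j'}}_\Pi^2\le u+E_j+E_{j'},\qquad u=\frac{144a^2s}t,\qquad\frac1M\sum_jE_j\le\frac{36\zeta^2s}t\le u .
\]
Choose $j_0$ with $E_{j_0}\le u$. For the analysis only, replace $z_j$ by $z_{j_0}$ whenever $E_j>u$. Do this for every $v\in\mc B$, and call the resulting function $\bar F$. By \eqref{eq:swap} and \eqref{eq:node}, one replacement changes the function by at most $3E_j/M$. Hence, for all choices of the permutations,
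\[
|F-\bar F|\le2t\cdot108\zeta^2s/t\le\eps_0/2 .
\]
Any two entries of a modified list satisfy $\norm{z_j\pm z_{j'}}_\Pi^2\le3u$. So a transposition in one $\pi_v$ changes $\bar F$ by at most $6u/M$. Lemma~\ref{lem:conc}(b) gives
\[
\P\big(|F-\E_\pi F|>2\eps_0\big)\le\P\big(|\bar F-\E_\pi\bar F|>\eps_0\big)\le2\exp\Big(-\frac{\eps_0^2\,tM}{Ca^4s^2}\Big).
\]
The same final bound holds for the initial block, where a transposition changes $F$ by at most $2/M$.

By \eqref{eq:K}, \eqref{eq:count} and $M\ge K$, the failure probabilities sum to at most $\delta/2$ over all functions, blocks and heights. Otherwise each block costs at most $2\eps_0$, which completes the induction. Claim~\ref{clm:flat} accounts for the other $\delta/2$.
\end{proof}

\subsection{Reduction to Random Signs}

The following lemma says that few elements are much more influential than average. It is a centered form of the bound on sampling weights in \cite{BKLM25}, and it uses the same pigeonhole idea. A family of group elements is \emph{dissociated} if its subset sums are distinct. Every element outside a maximal dissociated subfamily is a signed sum of distinct members of that subfamily.

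\begin{lemma}\label{lem:core}
For every law $\alpha$ and $p\in(0,1)$, the set
\[
Z=\big\{g:\ |\chi(g)-\widehat\alpha(\chi)|^2\le(24s^2/p)V_\alpha(\chi)\text{ for all }\chi\big\}
\]
has $\alpha(Z)\ge1-p$. If $\alpha$ is symmetric, then $Z=-Z$.
\end{lemma}
\begin{proof}
Let $m=\lceil2s/p\rceil\le3s/p$, and draw independent $g_0,\dots,g_m\sim\alpha$. A maximal dissociated subfamily of $(g_i-g_0)_{i\in[m]}$ has at most $s$ members. Let $\mc E$ be the event that $g_m-g_0$ is a signed sum of at most $s$ of the other differences. By exchangeability, $\P(\mc E^c)\le s/m\le p/2$. So the elements $g$ with $\P(\mc E\mid g_m=g)\ge1/2$ have mass at least $1-p$. On $\mc E$,
\[
|\chi(g_m)-\widehat\alpha(\chi)|^2\le2|\chi(g_0)-\widehat\alpha(\chi)|^2+2s\sum_{i=1}^{m-1}|\chi(g_i)-\chi(g_0)|^2 .
\]
The right side is independent of $g_m$ and has mean at most $4smV_\alpha(\chi)$. Each such $g$ therefore satisfies $|\chi(g)-\widehat\alpha(\chi)|^2\le8smV_\alpha(\chi)$ for all $\chi$. For symmetric $\alpha$, the coefficients $\widehat\alpha(\chi)$ are real, which gives $Z=-Z$.
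\end{proof}

\begin{lemma}\label{lem:split}
Let $\mu$ be an ensemble of density $r\in(0,1]$, let $\eta\in(0,1/10]$, and put $\tau=192s^2/\eta^2$. There are ensembles $\nu$ of density $2r$ and $\rho$ of density $r/2$ such that:
\begin{enumerate}
\item[(a)] $|\chi(g)-\chi(g')|^2\le(\tau/r)V_{\rho_i}(\chi)$ for all $i$, $\chi$ and $g,g'\in\supp(\nu_i)$;
\item[(b)] $\TV(\mu[x],\nu[x]*\rho[x])\le40\eta s(1+\log d)$ for all $x\in\Z^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:core} to $\mu_i$ with $p=\eta r$. Let $\nu_i$ be $\mu_i$ conditioned on $Z$, and let $\mu_i'$ be the restriction of $\mu_i$ to $Z^c$. Set
\[
\beta_i=\mu_i'+\eta\nu_i,\qquad b_i=\beta_i(G)\le2\eta,\qquad\rho_i=(1-b_i)\one_0+\beta_i*\nu_i .
\]
The laws $\nu_i$ and $\rho_i$ are symmetric. The ensemble $\nu$ has density $2r$, and $\rho$ has density $\eta r+4\eta r\le r/2$.

For (a), a variance is at most the mean squared distance to an independent variable. Since $\eta\mu_i\le\beta_i$ and $\rho_i(0)\ge1/2$,
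\[
V_{\mu_i}(\chi)\le\int|1-\chi|^2\,d(\mu_i*\nu_i)\le\frac1\eta\int|1-\chi|^2\,d\rho_i\le\frac2\eta V_{\rho_i}(\chi).
\]
Combine this with the definition of $Z$.

For (b), direct expansion gives $\nu_i*\rho_i-\mu_i=\beta_i*(\nu_i*\nu_i-\one_0)$. Order the laws $x_i\mu_i$ by Lemma~\ref{lem:order}, and replace them by $x_i\nu_i*x_i\rho_i$ from last to first. Suppose $i$ is in position $v\ge3$. Let $t=\lfloor(v-1)/2\rfloor\ge v/4$, and let $\Pi$ list the first $2t$ laws, which are still unchanged. The law $\nu_i*\nu_i$ is the average of $\sym(g-g')$ over independent $g,g'\sim\nu_i$. By \eqref{eq:swap} and $\nu_i\le\mu_i/0.9$, the replacement costs at most
\[
b_i\,\E_{g,g'\sim\nu_i}\norm{x_i(g-g')}_\Pi^2\le2\eta\cdot\frac{5s}t\le\frac{40\eta s}v .
\]
For $v\le2$ it costs at most $b_i$, which obeys the same bound. Sum over $v$.
\end{proof}

We can now sample $\nu$, using $\rho$ to smooth the test.

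\begin{lemma}\label{lem:sample}
Let $\nu,\rho$ be as in Lemma~\ref{lem:split}. Let $L=\lceil K'/r\rceil$, where $K'\ge C\tau^2s^2\eps^{-2}\log^2(2d)(s+\log(d/\delta))$. Draw independent $g_{li}\sim\nu_i$ for $l\in[L]$ and $i\in[d]$, and put
\[
\widetilde\nu[x]=\frac1L\sum_{l=1}^L\sym(x_1g_{l1})*\cdots*\sym(x_dg_{ld}).
\]
With probability at least $1-\delta$, we have $\Delta(\widetilde\nu[x]*\rho[x],\nu[x]*\rho[x])\le\eps$ for all $x\in\Z^d$.
\end{lemma}
\begin{proof}
For $P\subseteq[d]$, consider the hybrid
\[
\Big(\frac1L\sum_l\conv_{i\in P}\sym(x_ig_{li})\Big)*\conv_{i\notin P}x_i\nu_i*\rho[x].
\]
Order the coordinates by applying Lemma~\ref{lem:order} to the laws $x_i\rho_i$. This order does not depend on the samples. Enlarge $P$ from $\emptyset$ to $[d]$ one block at a time, starting with the \emph{first} block. When block $\mc B$ is added, $P$ is its prefix. Let $\Pi=(x_i\rho_i)_{i\in P}$. After discarding common factors, the cost is at most the maximum over $T',h$ of $|F-\E[F\mid(g_{li})_{l\in[L],i\in P}]|$, where
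\[
F=\frac1L\sum_l\E\,T'(h+Y_l),\qquad Y_l\sim\gamma_\Pi*\conv_{i\in P\cup\mc B}\sym(x_ig_{li}).
\]
The function $F$ is specified by at most $4t$ ordered coordinates, their values modulo $|G|$, and $(T',h)$. There are at most $\exp(Ct(s+\log d))$ possibilities.

Fix one for a non-initial block, and condition on the samples in $P$. For $i\in\mc B$ and $g,g'\in\supp(\nu_i)$, apply Lemma~\ref{lem:split}(a) to the characters $\chi^{x_i}$. Since $x_i\rho_i$ is light,
\[
\norm{x_i(g\pm g')}_\Pi^2\le\frac\tau r\sum_\chi w_\Pi(\chi)V_{x_i\rho_i}(\chi)\le\frac{2\tau s}{rt}.
\]
By \eqref{eq:swap}, changing one $g_{li}$ changes $F$ by at most $2\tau s/(rtL)$. There are at most $2tL$ such variables, each nonzero with probability at most $2r$. For $\eps_0=\eps/\log_2(2d)$, Lemma~\ref{lem:conc}(a) bounds the probability of a deviation larger than $\eps_0$ by
\[
2\exp\big(-\eps_0^2tK'/(34\tau^2s^2)\big).
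\]
For the initial block the same bound follows from Hoeffding's inequality over $l$. Take a union bound over the functions and blocks, and add the errors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:assemble}

Let $\mu^0$ be the ensemble of laws of the $g_i$, and set
\[
J=\lceil\log_2(4d/\eps)\rceil,\qquad\eps_1=\frac\eps{6J},\qquad\eta=\frac{\eps_1}{40s(1+\log d)} .
\]
For each \emph{level} $\ell=0,\dots,J-1$, let $r=2^{-\ell}$ and do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:split} to $\mu^\ell$. Call the resulting ensembles $\nu^\ell$ and $\mu^{\ell+1}$.
\item Draw $L=\lceil K'/r\rceil$ samples $(g_{li})_{i\in[d]}$ from $\nu^\ell$, as in Lemma~\ref{lem:sample} with accuracy $\eps_1$.
\item For each $l$, build an independent butterfly of accuracy $\eps_1$. Its inputs are the products $x_ig_{li}$ with $g_{li}\ne0$, padded with zeros to a power of two.
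\end{enumerate}
To create one output, choose at each level a uniform sample $l$, a uniform position in its root list, and a uniform sign. Add the $J$ signed entries. These choices are independent across levels and outputs, and they are hard-wired into the circuit.

Choose $K'$, and then $K$, to be large enough constant powers of $\lambda$. There are $O(K'd/\eps)$ butterflies in total. So all applications of Lemma~\ref{lem:sample} and Proposition~\ref{prop:signs} succeed together with probability at least $1-\delta/2$.

\paragraph{Accuracy.} Let $\sigma^\ell[x]$ be the law of a signed entry chosen at level $\ell$ as above. By convexity, $\Delta(\sigma^\ell[x],\widetilde\nu^\ell[x])\le\eps_1$. Together with Lemmas~\ref{lem:split} and~\ref{lem:sample}, this gives
\[
\forall x:\qquad\Delta\big(\mu^\ell[x],\ \sigma^\ell[x]*\mu^{\ell+1}[x]\big)\le3\eps_1 .
\]
Also $\TV(\mu^J[x],\one_0)\le d2^{-J}\le\eps/4$. Hence $\mu^0[x]$ is within $3\eps/4$ of $\sigma^0[x]*\cdots*\sigma^{J-1}[x]$ in $\Delta$. Given the butterflies, the $N$ outputs on a fixed $x$ are independent samples of this convolution. Hoeffding's inequality and a union bound over the at most $2^{sd}$ residues of $x$ bound the remaining error by $\eps/4$, except with probability $\delta/4$.

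\paragraph{Size.} At every level $rd\ge\eps/4$. By a Chernoff bound, except with probability $\delta/4$, every sample at density $r$ has at most $rd\lambda^C$ nonzero entries. If this fails, we output the zero matrix. Otherwise each butterfly has $rd\lambda^{C}$ gates, each level has $d\lambda^C$ gates, and the outputs need $O(NJ)$ more. Drawing the circuit requires only Fourier transforms and convolutions of tables on $G$, followed by sampling. \qed

\medskip
We record two features of the construction for later use. At level $\ell$, each hard-wired $g_{li}$ is a sum of at most $2^\ell$ elements of $\supp(\mu_i^0)$. Also, each output chooses any given position of a root list with probability at least $1/(d\lambda^C)$.

\section{Kernel Approximation and Norm Embedding Proofs}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $Q=\lceil(dB/\eps)^C\rceil$. Define $\bar g_i$ by rounding $g_i$ toward zero to a multiple of $1/Q$, and set $\bar g_i=0$ if $|g_i|>B$. Round $z$ toward zero in the same way to get $\bar z$. We use Theorem~\ref{thm:main} with accuracy $\eps/2$, so that $2^J\le16d/\eps$. Let $q$ be the least odd integer above $2^{J+1}dB^2Q^2$. Take $G=\Z_q$, the columns $Q\bar g_i$, and $T(u)=f(u/Q^2)$ for $|u|<q/2$. Then $s=O(\log(dB/\eps))$.

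Run the circuit over the reals, representing its constants in $(-q/2,q/2)$. By the first feature above, it computes an integer matrix with entries at most $2^JBQ$ in absolute value. Call this matrix $QA$. On the input $Q\bar z$, neither its outputs nor the true sum wrap around modulo $q$. So the average of $f((A\bar z)_j)$ is within $\eps/2$ of $\E f(\langle\bar g,\bar z\rangle)$.

Truncating $g$ costs at most $\eps/4$. Rounding changes the true sum by at most $2dB/Q$, and each output by at most $d2^JB/Q$. Since $f$ is $B$-Lipschitz, these cost at most $\eps/4$ in total.
\end{proof}

Corollary~\ref{cor:kernel} follows because $\langle h(x),h(y)\rangle$ is the average of $\cos((A(x-y))_j)$, and $\mc K(x,y)=\E\cos\langle g,x-y\rangle$. Theorem~\ref{thm:js} involves an unbounded test, so we also need to control large outputs.

\begin{lemma}\label{lem:energy}
If $N\ge d\lambda^C$ in Section~\ref{ssec:assemble}, then with probability at least $1-\delta$,
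\[
\forall x,\chi:\qquad\frac1N\sum_j|1-\chi((Ax)_j)|^2\le8J^2\sum_i\E|1-\chi(x_ig_i)|^2 .
\]
\end{lemma}
\begin{proof}
Write $\psi=|1-\chi|^2$ and $\psi(\alpha)=\int\psi\,d\alpha$. The inequality $1-\cos u\cos v\le(1-\cos u)+(1-\cos v)$ gives
\begin{equation}\label{eq:par}
\psi(g+g')+\psi(g-g')\le2\psi(g)+2\psi(g').
\end{equation}
In Lemma~\ref{lem:split} we therefore have $\psi(\rho_i)\le\psi(\mu_i')+3\eta\psi(\nu_i)\le\psi(\mu_i)$. Thus $\psi(\mu_i^\ell)\le\psi(\mu_i^0)$ and $\psi(\nu_i^\ell)\le2\psi(\mu_i^0)$ at every level. Since $\psi(\alpha)=V_\alpha(\chi)+|1-\widehat\alpha(\chi)|^2$, the definition of $Z$ also gives $\psi\le(\tau/r)\psi(\mu^0_i)$ on $\supp(\nu_i^\ell)$. By a Chernoff bound,
\[
\frac1L\sum_l\psi(g_{li})\le4\psi(\mu_i^0)
\]
except with probability $e^{-K'/(C\tau)}$. With probability at least $1-\delta/2$, this holds for all $i$, $\ell$ and $\chi$, and hence for the characters $\chi^{x_i}$.

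By \eqref{eq:par}, the average of $\psi$ over the root list of a butterfly is at most the sum of $\psi$ over its inputs. So $\psi(\sigma^\ell[x])\le4\sum_i\E\psi(x_ig_i)$. By the second feature above and another Chernoff bound, with probability at least $1-\delta/2$ no list position is chosen more than twice its expected number of times. Finally, $\psi$ of a sum of $J$ terms is at most $J$ times the sum of their values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:js}]
Let the $g_i$ be standard symmetric $p$-stable variables, and let $\norm z_p=1$. Then $\langle g,z\rangle$ has the law of $g_1$, and $\P(|g_1|>u)\le C_pu^{-p}$. For $U\ge1$ to be chosen, use the construction in Theorem~\ref{thm:real} with
\[
f(u)=\min(|u|/U,1),\qquad\text{accuracy }\eps_2=\eps/(C_pU),\qquad B=C_pd/\eps_2 .
\]
Use failure probability $\delta/2$, and take $N$ large enough for Lemma~\ref{lem:energy}. The average of $\min(|(Az)_j|,U)$ is then within $\eps/C_p$ of $\E\min(|g_1|,U)$, for all such $z$.

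For integers $|u|<q/2$, up to factors depending only on $p$,
\[
\sum_{k=1}^qk^{-1-p}\,|1-e^{2\pi\mathrm iku/q}|^2\asymp(|u|/q)^p .
\]
For the upper bound, split the sum at $k=q/|u|$. For the lower bound, keep the terms with $k|u|/q\in[1/4,3/4]$. Now sum Lemma~\ref{lem:energy} over the characters of $\Z_q$ with these weights. Since $\E|\bar g_i|^p\le C_p\log B$, $\norm{\bar z}_p\le1$ and $\norm{A(z-\bar z)}_\infty\le1$, we obtain
\[
\frac1N\sum_j|(Az)_j|^p\le C_p\log^3(d/\eps_2).
\]
Removing the truncation at $U$ thus changes the empirical average by at most $C_pU^{1-p}\log^3(d/\eps_2)$. It changes the expectation by at most $C_pU^{1-p}$. Take $U$ to be a large enough power of $\eps^{-1}\log(2d)$, depending on $p$. The total error is then at most $\eps\E|g_1|$, and $A/(N\E|g_1|)$ is the required matrix.
\end{proof}

\section{Distance Estimation}\label{sec:de}

\subsection{Algorithm}

The setup produces a linear encoding of $\Z^d$, computed by $d\lambda^C$ gates, with a decoder attached to each output. We will show that with probability at least $1-\delta$,
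\begin{equation}\label{eq:rep}
\forall x\in X:\quad\text{at least $80\%$ of the outputs decode to a good estimate of }f(x).\tag{REP}
\end{equation}
From here we follow \cite{CN20}. To insert a point, store its encoding. To answer a query $q$, encode it and draw $O(\log(n/\delta))$ fresh uniform output positions. For each stored point $x^i$, subtract the two encodings at these positions, decode, and return the median. By linearity, the differences are outputs of the encoding of $q-x^i\in X$. Since \eqref{eq:rep} holds for every input, Hoeffding's inequality shows that all $n$ medians are good with probability at least $1-\delta$, however $q$ was chosen.

\subsection{Proof of Theorem~\ref{thm:de}}

It remains to establish \eqref{eq:rep}. Intervals cut out at most $2^{2s}$ subsets $I$ of the set of possible estimates. In case (a), apply Theorem~\ref{thm:main} with accuracy $0.1$ and failure probability $\delta2^{-2s}$ to each indicator of $\Dec^{-1}(I)$.

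In case (b), we will resample the columns of a few fixed sketches. To show that a few suffice, we prove that every input behaves like a mixture of inputs with short descriptions. For a single symmetric law $\alpha$ and an integer sequence $x$ of any finite length, write $\alpha[x]=\conv_ix_i\alpha$.

\begin{lemma}\label{lem:compress}
There is a set $\mc N$ of finite integer sequences, with $\log|\mc N|\le(\eps^{-1}(s+\log d))^C$, that has the following property. For every $x\in X$ there is a random $x'\in\mc N$ such that
\[
\TV\big(\alpha[x],\ \E_{x'}\alpha[x']\big)\le\eps
\]
for every symmetric law $\alpha$ on every abelian group of order at most $2^s$.
\end{lemma}
\begin{proof}
Delete the zero entries of $x$. A dissociated subfamily of the entries has at most $k=\lceil\log_2(2^{s+1}d+1)\rceil$ members. Partition the entries into layers $\mc L_1,\mc L_2,\dots$, each a maximal dissociated subfamily of what remains. Put $\kappa=8k(k+1)^2s$, and let $m_0$ be the least power of two above $2k\kappa^2\log_2(2d)/\eps$.

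Keep the first $m_0$ layers unchanged. For $m=m_0,2m_0,4m_0,\dots$, consider the \emph{batch} of entries in layers $m+1,\dots,2m$. Any $k+1$ entries contain a nonempty subset with a signed sum equal to zero. So the batch splits into at most $mk$ such \emph{cells}, each of size at most $k+1$, and at most $k$ leftover entries. Keep the leftovers. With $W=m/m_0$, independently replace each cell by $W$ copies of itself with probability $1/W$, and delete it otherwise. This defines $x'$ without reference to $\alpha$.

Now fix $\alpha$. We process the batches from last to first, so the first $m$ layers are intact when batch $m$ is changed. Divide these layers into four sets of $m/4$ layers. Let $\gamma_1,\dots,\gamma_4$ be the corresponding convolutions of the laws $x_u\alpha$. Let $\gamma$ be one of them, and let $g,g'\sim\alpha$ be independent. Apply Lemma~\ref{lem:hell}(b) successively to the factors of $\gamma$. The entropies telescope, and further convolution does not increase $\norm\cdot_\gamma$, so
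\[
\sum_u\E\norm{x_u(g-g')}_\gamma^2\le2s,
\]
where $u$ runs over the factors of $\gamma$. One of the $m/4$ layers contributes at most $8s/m$ to this sum. Every $x_i$ in the batch is a signed sum of at most $k$ distinct members of that layer. Therefore $\E\norm{x_i(g-g')}_\gamma^2\le8ks/m$.

Consider a cell with $\sum_i\omega_ix_i=0$, where $\omega_i=\pm1$. Let $\beta$ be the law of its sum $Y=\sum_ix_ig_i$, with independent $g_i\sim\alpha$. For one more independent sample $g_0$, we have $Y=\sum_ix_i(g_i-\omega_ig_0)$. Hence $\E\norm Y_\gamma^2\le\kappa/m$. Since $\beta$ is symmetric, Lemma~\ref{lem:hell}(a) gives
\[
\norm{\gamma_1*\gamma_2*(\beta-\one_0)}_1\le2\kappa/m,\qquad\norm{\gamma_3*\gamma_4*(\beta-\one_0)}_1\le2\kappa/m .
\]
In $\E_{x'}\alpha[x']$, the factor $\beta$ is replaced by $\bar\beta=(1-1/W)\one_0+\beta^{*W}/W$. We have
\[
\bar\beta-\beta=\frac1W\sum_{j=0}^{W-1}(\beta^{*j}-\one_0)*(\beta-\one_0).
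\]
Convolve the first factor of each term with $\gamma_1*\gamma_2$ and the second with $\gamma_3*\gamma_4$. Their $\ell_1$ norms become at most $2j\kappa/m$ and $2\kappa/m$. So one cell costs at most $W\kappa^2/m^2$ in total variation, and one batch costs at most $k\kappa^2/m_0$. All batches together cost at most $\eps/2$.

Each batch has at most $km_0$ surviving cells in expectation. By Markov's inequality, with probability at least $1-\eps/2$, the sequence $x'$ is described up to order by $(\eps^{-1}(s+\log d))^C$ pairs. Each pair consists of an entry and a multiplicity of at most $d$. Let $\mc N$ contain one sequence for each such description, including the empty one. In the exceptional case, replace $x'$ by the empty sequence.
\end{proof}

For an outcome $\mc S=(G,S,\Dec)$ of the sketch in case (b), let $\alpha_{\mc S}$ be the law of $\pm S_j$, with a uniform sign and a uniform $j\in[D]$. Define
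\[
\varphi_{x,I}(\mc S)=\P_{Y\sim\alpha_{\mc S}[x]}\big(\Dec(Y)\in I\big).
\]
For $x\in X$, the $d$ sampled indices are distinct with probability at least $1-1/40$. In that case $Y$ is the sketch of a padded, signed permutation of $x$. So $\E_{\mc S}\varphi_{x,I}(\mc S)\ge0.87$ when $I$ is the set of good estimates of $f(x)$.

Take $\eps=0.01$ in Lemma~\ref{lem:compress}, and draw $R=\lceil\lambda^C\rceil$ independent sketches. By Hoeffding's inequality, with probability at least $1-\delta/2$, their average of $\varphi_{x',I}$ is within $0.01$ of its mean for all $x'\in\mc N$ and all $I$. By the lemma, each $\varphi_{x,I}$ is pointwise within $0.01$ of a convex combination of these functions. Its empirical average is therefore within $0.03$ of its mean.

Finally, apply Theorem~\ref{thm:main} to each of the $R$ ensembles $(\alpha_{\mc S},\dots,\alpha_{\mc S})$. Use accuracy $0.01$, failure probability $\delta2^{-2s}/(2R)$, and a common $N$. Concatenate the outputs. For every $x\in X$, the fraction that decode to good estimates is at least $0.87-0.03-0.01>0.8$. This is \eqref{eq:rep}. \qed

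\appendix

\section{Limits of Theorem~\ref{thm:main}}\label{sec:lb}

The number of outputs must be at least linear in $d$, and some assumption on the joint law of the columns is necessary. Below, each output counts as a gate.

\begin{theorem}\label{thm:lb}
Let $G=\Z_2$, let $T$ be the indicator of $1$, and let $\eps<1/4$.
\begin{enumerate}
\item[(a)] For independent uniform $g_i$, any matrix satisfying the approximation guarantee of Theorem~\ref{thm:main} has at least $d$ rows.
\item[(b)] For some joint law of $(g_1,\dots,g_d)$, any circuit satisfying that guarantee has $\Omega(d^2/\log d)$ gates.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g$ be uniform on a subspace $W\subseteq\mathbb F_2^d$. Then $\E T(\langle g,x\rangle)$ is $0$ for $x\in W^\perp$ and $1/2$ otherwise. For $W=\mathbb F_2^d$, this forces $A$ to be injective on $\mathbb F_2^d$, which gives (a). In general, an accurate circuit determines $W$. There are at least $2^{\lfloor d^2/4\rfloor}$ subspaces and at most $(m+d)^{Cm}$ circuits with $m$ gates, which gives (b).
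\end{proof}

\section{Miscellaneous Results}\label{sec:misc}

Besides the Hoeffding and Chernoff bounds, we use three standard inequalities.

\begin{lemma}\label{lem:conc}
Let $u>0$.
\begin{enumerate}
\item[(a)] Let $F$ be a function of $n$ independent variables, each nonzero with probability at most $r$. If changing one variable within its support changes $F$ by at most $b$, then
\[
\P(|F-\E F|>u)\le2\exp\big(-u^2/(2nrb^2+bu)\big).
\]
\item[(b)] Let $F$ be a function of $n$ independent uniform permutations of $[M]$. If one transposition changes $F$ by at most $b$, then
\[
\P(|F-\E F|>u)\le2\exp\big(-u^2/(2nMb^2)\big).
\]
\item[(c)] If $F$ is a convex $b$-Lipschitz function evaluated at independent random signs, then
\[
\P(F>\E F+u)\le\exp\big(-u^2/(8b^2)\big).
\]
\end{enumerate}
\end{lemma}

Part (a) is Freedman's inequality \cite{Fre75} for the Doob martingale, whose increments are bounded by $b$ and have conditional variance at most $rb^2$. Part (b) is Maurey's argument \cite{Mau79}: reveal the $nM$ values one at a time and apply Azuma's inequality with increments bounded by $b$. Part (c) is \cite[Theorem~6.10]{BLM13}, rescaled to $[-1,1]$.

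\end{document}
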